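# Local Convergence of Error-Adaptive Extended Kalman Filter Training Without Process Noise: Two and Four Outputs Are Critical

Claude

*Autonomous unpublished manuscript*

***Abstract*— The R adaption law of Wang and Huang for extended Kalman filter training of recurrent neural networks computes the measurement noise covariance from the current squared output error. This paper determines where the resulting weights go, and how fast. The process noise is zero, the network is contractive and persistently excited at the true weights, and the targets carry independent noise with a smooth, positive, spherically symmetric density. On the event that the weights eventually stay near the true ones, the order of the error depends only on the number $n$ of outputs. For $n=1$ the weights converge almost surely to a wrong point. After $k$ steps the error has exact order $1/\log k$ for $n=2$, $k^{-1/3}$ for $n=3$, $(\log k/k)^{1/2}$ for $n=4$, and $k^{-1/2}$ only for $n\ge5$. The event has probability close to one when the initial error and covariance are small. In the same setting, exact rates are obtained for the weighted observation likelihood filter, and a sufficiently large floor on R is shown to restore the rate $k^{-1/2}$ for every $n$.**

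***Index Terms*— Adaptive training algorithm, apparent divergence, convergence rate, extended Kalman filter, recurrent neural network.**

## I. Introduction

The extended Kalman filter (EKF) trains a recurrent neural network (RNN) by treating its weights as a state to be estimated. The user must supply a measurement noise covariance R and a process noise covariance Q. A poor choice can cause true divergence, where the errors grow without bound, or apparent divergence, where they stay bounded but too large [2].

To prevent true divergence, Wang and Huang [1] extended the dead-zone analysis of Rubio and Yu [3] to networks with any number of outputs. Their law needs no prior bound on the modeling residue, because R is computed from the current output error. Consequently, a sample whose error happens to be very small is treated as very precise. How often this happens depends on the number of outputs. It is therefore natural to ask whether that number affects what the network learns.

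Later work on EKF training does not answer this question. Vural et al. [4] use a dead zone to prove that the errors converge to an interval. For the static EKF, Bercu et al. [5] prove convergence and asymptotic normality in logistic regression, and de Vilmarest and Wintenberger [6] prove risk bounds for generalized linear models. In both [5] and [6], the covariance update does not involve the current target.

Error-dependent covariances are nevertheless used in practice [7]. A recent example is the weighted observation likelihood filter (WoLF) [8], for which a single outlier is proved to have bounded influence. For related weights, Reimann and Reich [9] propose a threshold that scales with the output dimension, based on a single update. To the author's knowledge, the long-run estimation error has not been determined for either [1] or [8].

The objective of this paper is to determine that error locally, for Q = 0 and realizable targets with isotropic noise. The result is a classification by the number of outputs, with critical values two and four. Section II gives the setting. Section III proves the classification and treats a law with a floor. Section IV evaluates the constants for Gaussian noise, and Section V discusses the scope.

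## II. Preliminary

### A. RNN Structure

The hidden state and the $n$-dimensional output are

$$x_k=F(x_{k-1},u_k,w_k),\qquad y_k=g(x_k,u_k,w_k),\tag{1}$$

where $u_k$ is the input and $w_k$ is the weight vector. The derivative matrix $H_k$ is computed by

$$S_k=F_xS_{k-1}+F_w,\qquad S_0=0,\qquad H_k^T=g_xS_k+g_w.\tag{2}$$

A star marks the same quantities computed from the same $x_0$ with constant weights $w^*$. The target is $y_k^*+v_k$, so the output error is

$$e_k=\mu_k-v_k,\qquad \mu_k=y_k-y_k^*.\tag{3}$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The assumptions are as follows.

**A1)** The $v_k$ are independent with a common density $f$, which is strictly positive, spherically symmetric, and $C^3$. The density and its derivatives up to order three are $O(\omega)$, where $\omega(v)=(1+|v|)^{-n-1}$.

**A2)** The maps $F$ and $g$ are $C^2$. The inputs are deterministic and lie in a compact set, and the states lie in a compact convex set. On these sets, $F_x(x,u,w^*)$ has operator norm less than one.

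**A3)** With $G_k=H_k^*H_k^{*T}$, there are $\Gamma\succ0$ and $\delta\in(0,1)$ such that $\sum_{j<k}G_j=k\Gamma+O(k^{1-\delta})$.

*Remark 1:* A1 covers isotropic Gaussian and Cauchy noise. For periodic inputs, A2 makes $G_k$ approach a periodic sequence geometrically, so A3 only asks that its average be nonsingular.

### B. EKF-Based Training Algorithm

Starting from $w_1$ and $P_1\succ0$, with $Q=0$ and $R_k=r_kI$, the training algorithm is

$$\begin{aligned}B_k&=r_kI+H_k^TP_kH_k,&\phi_k&=B_k^{-1}e_k,\\ w_{k+1}&=w_k-P_kH_k\phi_k,&P_{k+1}&=P_k-P_kH_kB_k^{-1}H_k^TP_k.\end{aligned}\tag{4}$$

*Notation 1:* $\theta_k=w_k-w^*$, $p_k=\operatorname{tr}P_k$, $h_k=\operatorname{tr}(H_k^TP_kH_k)$, $J_k=P_k^{-1}$, and $\rho_k=1/r_k$. The $\sigma$-field $\mathcal F_k$ is generated by $v_1,\dots,v_{k-1}$, and $\mathbb E_k$ and $\operatorname{Cov}_k$ are conditional on it.

*Law I* is the R adaption law [1, eq. (12)]:

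$$r_k=\frac{3h_k}{2n}+\beta|e_k|^2\quad\text{when }|e_k|^2>192h_k,\qquad\beta=\frac1{128n}.\tag{5}$$

At the other steps [1] makes no adaption. Here $r_k$ may then be any positive $\mathcal F_k$-measurable value that is at least a fixed positive multiple of $\min(1,h_k)$. This includes every nominal schedule bounded away from zero.

*Law II* has a floor:

$$r_k=r_0+\beta|e_k|^2,\qquad r_0,\beta>0.\tag{6}$$

It is WoLF with inverse multiquadric weights and soft threshold $(r_0/\beta)^{1/2}$ [8].

Below, $C$ and $c$ denote positive deterministic constants that may change between occurrences. While $h_k$ is bounded, both laws give $r_k\ge c(h_k+|e_k|^2)$. Hence

$$J_{k+1}=J_k+\rho_kH_kH_k^T,\qquad|\phi_k|^2\le C\rho_k,\qquad|P_kH_k|^2\le p_kh_k,\tag{7}$$

$$c|\theta_{k+1}-\theta_k|^2\le p_k-p_{k+1}\le\rho_k|P_kH_k|^2.\tag{8}$$

For (8), note that $p_k-p_{k+1}=|P_kH_kB_k^{-1/2}|^2$ and $e_k^TB_k^{-1}e_k\le C$. A step with $H_k=0$ changes nothing, so estimates involving $1/h_k$ are needed only when $h_k>0$.

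### C. Martingale Bounds

*Notation 2:* A *run* is the part of training between a deterministic step $k_0$ and a stopping time $\tau$. Statements about it concern $k_0\le k<\tau$, and summands outside this range are omitted. The letter $\Lambda$ denotes an almost surely (a.s.) finite random variable not depending on $k$, and $U_k\lesssim V_k$ means $U_k\le\Lambda V_k$. For a family of runs, each $\Lambda$ must also be tight over the family.

*Lemma 1:* Let $Y_j$ be $\mathcal F_{j+1}$-measurable.

1) If $Y_j\ge0$ and $\sum\mathbb E_jY_j\lesssim1$, then $\sum Y_j\lesssim1$.
2) Let $1<q\le2$, and let $l_j>0$ be deterministic and nondecreasing. If $\sum l_j^{-q}\mathbb E_j|Y_j|^q\lesssim1$, then $\sum(Y_j-\mathbb E_jY_j)/l_j$ converges a.s., and $|\sum_{j<k}(Y_j-\mathbb E_jY_j)|\lesssim l_k$ for all $k$.

*Proof:* Stop just before the sum of conditional moments exceeds a level $u$. The probability of stopping tends to zero as $u\to\infty$, uniformly over the family. In 1), the stopped sum has mean at most $u$. In 2), Burkholder's inequality bounds the $q$th moment of the maximum of the stopped series by $Cu$. Martingale convergence, Markov's inequality, and summation by parts give the claims. ■

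## III. Convergence Study of the R Adaption Law

### A. A Single Training Step

*Notation 3:* The *regular case* consists of Law I with $n\ge3$ and Law II with any $n$. Let $\rho(v)=(r_0+\beta|v|^2)^{-1}$, with $r_0=0$ for Law I. In the regular case, put

$$m=\mathbb E\rho(v),\qquad\nu=\frac1n\mathbb E\big[|v|^2\rho(v)^2\big],\qquad\kappa=m-2\beta\nu,\qquad\alpha=\frac\kappa m.\tag{9}$$

For Law I, $\beta\nu=m/n$. Thus, whatever the noise density,

$$\alpha=1-\frac2n,\qquad\frac{\nu}{m^2}=\frac1{n\,\mathbb E|v|^{-2}}.\tag{10}$$

The following sequences and functions will be used.

| Case | $\gamma_k$ | $a_k$ | $\ell(h)$ |
|---|---|---|---|
| Law I, $n=1$ | $k^{-2}$ | $1$ | $h^{-1/2}$ |
| Law I, $n=2$ | $1/(k\log k)$ | $\log k$ | $\log(1/h)$ |
| Regular | $\alpha/k$ | $k^\alpha$ | $1$ |

*Lemma 2:* Assume A1, and let $|\mu_k|$ and $h_k>0$ be sufficiently small. Then

$$\mathbb E_k\phi_k=\kappa\mu_k+O\big(|\mu_k|(|\mu_k|+\sqrt{h_k})\big),\tag{11}$$

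$$\mathbb E_k\rho_k\le C\ell(h_k),\qquad\operatorname{Cov}_k\phi_k\succeq c\,\ell(h_k)I.\tag{12}$$

Under Law I, $\kappa=\pi f(0)/\beta$ for $n=2$, and $\kappa$ is a finite constant for $n=1$. In the regular case, moreover,

$$\mathbb E_k\rho_k=m+O(|\mu_k|+\sqrt{h_k}),\qquad\mathbb E_k\rho_k^{5/4}\le C,\tag{13}$$

and $\operatorname{Cov}_k\phi_k\to\nu I$ as $(\mu_k,h_k)\to0$.

*Proof:* Drop the index $k$. The error has conditional density $f(e-\mu)$, and $\phi$ is odd in $e$. Therefore

$$\mathbb E_k\phi=\int\phi(e)\big[-\mu^T\nabla f(e)+\mathcal R(e)\big]\,de,$$

where $\mathcal R(e)=\frac12[f(e-\mu)-f(e+\mu)]+\mu^T\nabla f(e)$.

Taylor's theorem gives $|\mathcal R|\le C|\mu|^2\omega$ and $|\nabla\mathcal R|\le C|\mu|^2$. Both $\mathcal R$ and $\nabla f$ vanish at zero, so $|\mathcal R|\le C|\mu|^2|e|\omega$ and $|\nabla f|\le C|e|\omega$. With $\psi(e)=\rho(e)e$, both laws give

$$|e||\phi|\le C,\qquad|e||\phi-\psi|\le C\min(1,h/|e|^2).$$

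In every dimension, $\int\min(1,h/|e|^2)\,\omega\,de\le C\sqrt h$. By symmetry, (11) follows with $\kappa=-n^{-1}\int\psi^T\nabla f\,de$.

In the regular case, integration by parts gives $\kappa=n^{-1}\mathbb E\operatorname{div}\psi(v)=m-2\beta\nu$. Under Law I, the boundary term on a sphere of radius $t$ is $O(t^{n-2})$ and vanishes as $t\to0$. For Law I with $n=2$, polar coordinates give $\kappa=\pi f(0)/\beta$.

The first bound in (12) follows from $r\ge c(h+|e|^2)$ for Law I and from $r\ge r_0$ for Law II. For the second, use the shell $192h<|e|^2<1$ for Law I and the shell $1/2<|e|<1$ for Law II. There $f(e-\mu)\ge c$, the matrix $B$ depends on $e$ only through $|e|$, and $B\preceq C|e|^2I$. The spherical average of $\phi\phi^T$ is thus $|e|^2B^{-2}/n\succeq c|e|^{-2}I$. Integrate over the shell and subtract the outer product of the mean, which is $O(|\mu|^2)$.

In the regular case, $\int\rho(e)|f(e-\mu)-f(e)|\,de\le C|\mu|$. The difference $|1/r-\rho(e)|$ vanishes for Law II. For Law I it is at most $C|e|^{-2}\min(1,h/|e|^2)$, whose integral against $\omega$ is $O(\sqrt h)$ when $n\ge3$. Also, $|e|^{-5/2}$ is locally integrable when $n\ge3$. This proves (13). The covariance limit follows by dominated convergence. ■

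### B. Single-Output Networks

Under Law I with one output, the mean information per step in (7) increases as the covariance shrinks. The next lemma quantifies this feedback. In this subsection, $\mu_k$ and $H_k$ may be any $\mathcal F_k$-measurable quantities.

*Lemma 3:* Assume A1. Along a run, suppose that $|\mu_k|,|H_k|,p_k\le K$ for a constant $K$, and that $\sum_{k/2\le j<k}H_jH_j^T\succeq(k/K)I$ for $k\ge2k_0$.

1) Under either law, $p_{k_0}\lesssim1/k_0$ implies $p_k\lesssim1/k$.
2) Under Law I with $n=1$, $p_{k_0}\lesssim k_0^{-2}$ implies $p_k\lesssim k^{-s}$ for every $s<2$.

For a single run, the conditions on $p_{k_0}$ hold automatically.

*Proof:* For deterministic $t_j>0$, let $\pi_j$ be the conditional probability of $\{t_j<|e_j|<2t_j\}$. Let $Y_j$ be the indicator of this event divided by $\pi_j$. Then $\mathbb E_jY_j=1$ and $\mathbb E_jY_j^2=1/\pi_j$. If $\pi_j\ge cj^{-s/2}$ with $0\le s<2$, Lemma 1 with $q=2$ and $l_j=j^{(6+s)/8}$ gives

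$$\sum_{k/2\le j<k}Y_jH_jH_j^T\succeq\frac{k}{2K}I\qquad\text{for }k\ge\max(2k_0,\Lambda).\tag{14}$$

First take $t_j^2=192K^3$ and $s=0$. Then $\rho_j\ge cY_j$, so $J_k\succeq ckI$ in the range of (14). For smaller $k$, use $p_k\le p_{k_0}$. This proves 1).

For 2), suppose that $p_k\lesssim k^{-s'}$, and let $0<s<s'<2$. Take $t_j=j^{-s/2}$. Then $\pi_j\ge ct_j$, and $t_j^2\ge192h_j$ for $j\ge\Lambda$. For these $j$,

$$\rho_j\ge c\pi_jt_j^{-2}Y_j\ge cj^{s/2}Y_j.$$

As before, (14) yields $p_k\lesssim k^{-1-s/2}$. Start from $s'=1$ and iterate. Since the iterates of $s\mapsto1+s/2$ tend to $2$, every exponent below $2$ is reached in finitely many steps. ■

***Theorem 1:*** Assume A1, $Q=0$, Law I, and $n=1$. Consider the event that $\mu_k$ and $H_k$ are bounded and

$$\liminf_{k\to\infty}\frac1k\lambda_{\min}\Big(\sum_{k/2\le j<k}H_jH_j^T\Big)>0.$$

Almost surely on this event, every eigenvalue of $P_k$ is $k^{-2+o(1)}$, and

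$$\sum_{j\ge k}|w_{j+1}-w_j|=O(k^{-1+\eta})\qquad\text{for every }\eta>0.\tag{15}$$

*Proof:* The event is a countable union of events $\{\tau=\infty\}$ for runs of the kind in Lemma 3. That lemma gives the upper bound on the eigenvalues.

For the lower bound, put $z_k=(\operatorname{tr}J_k)^{1/2}$. Since $h_k\ge|H_k|^2/z_k^2$ and $\mathbb E_k\rho_k\le Ch_k^{-1/2}$,

$$\mathbb E_k(z_{k+1}-z_k)\le|H_k|^2\,\mathbb E_k\rho_k/(2z_k)\le C.$$

Lemma 1 gives $\sum k^{-1-\eta}(z_{k+1}-z_k)<\infty$, so $z_k=O(k^{1+\eta})$.

Finally, $|\phi_k|\le C|e_k|/(h_k+|e_k|^2)$ gives $\mathbb E_k|\phi_k|\le C\log(2+1/h_k)$. By (7),

$$\mathbb E_k|w_{k+1}-w_k|\le Cp_k\log(2+1/p_k)\lesssim k^{-s}\qquad\text{for all }s<2.$$

Lemma 1 now gives $\sum j^{1-\eta}|w_{j+1}-w_j|<\infty$, which implies (15). ■

*Remark 2:* Theorem 1 needs neither realizable targets nor exact derivatives, so it covers the truncated derivatives of [1]. The weights come to rest even if the output bias $\mu_k$ remains large.

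### C. Classification by the Number of Outputs

***Theorem 2:*** Assume A1–A3, $Q=0$, and Law I. There is $\varepsilon>0$ such that, for every $w_1$ and $P_1\succ0$, the event

$$\mathcal S=\{|w_k-w^*|\le\varepsilon\text{ for all large }k\}$$

has the following properties.

1) For $n\le3$, almost surely on $\mathcal S$ there is a finite random vector $Z\ne0$ such that

$$\begin{aligned}w_k-w^*&\to Z&&(n=1),\\(\log k)(w_k-w^*)&\to Z&&(n=2),\\k^{1/3}(w_k-w^*)&\to Z&&(n=3).\end{aligned}\tag{16}$$

In particular, for $n=1$, $\Pr(w_k\to w^*)=0$ from every initialization.

2) For $n\ge4$, if $\Pr(\mathcal S)>0$, then conditionally on $\mathcal S$,

$$\begin{aligned}\sqrt{k/\log k}\,(w_k-w^*)&\Rightarrow\mathcal N\Big(0,\frac{\Gamma^{-1}}{4\,\mathbb E|v|^{-2}}\Big)&&(n=4),\\ \sqrt k\,(w_k-w^*)&\Rightarrow\mathcal N\Big(0,\frac{\Gamma^{-1}}{(n-4)\,\mathbb E|v|^{-2}}\Big)&&(n\ge5).\end{aligned}\tag{17}$$

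3) For every $n$, if $P_1=pI$, then $\Pr(\mathcal S)\to1$ as $(w_1,p)\to(w^*,0)$.

*Proof:* The argument is written for a general $\alpha\in(0,1)$ in the regular case, so that it also applies to Law II. The labels $n=1$ and $n=2$ refer to Law I. Constants do not depend on the small number $\varepsilon$ or on the run.

**Step 1: Localization.** Call a run *admissible* if $\tau$ is the first $k\ge k_0$ with $|\theta_k|>\varepsilon$, and

$$k_0\ge1/\varepsilon,\qquad p_{k_0}\le\varepsilon^2,\qquad d_{k_0}:=|\theta_{k_0}|+|x_{k_0-1}-x^*_{k_0-1}|+|S_{k_0-1}-S^*_{k_0-1}|\le C_1\varepsilon.$$

Here $C_1$ is a fixed large constant. Where these starting conditions fail, set $\tau=k_0$.

For a suitable $\lambda<1$, define $d_{k+1}=\lambda(d_k+|\theta_{k+1}-\theta_k|)$. This sequence measures the network's memory of earlier weights. The Appendix shows that

$$|\mu_k|+|H_k-H_k^*|\le C(|\theta_k|+d_k),\qquad|\mu_k-H_k^{*T}\theta_k|\le C(|\theta_k|^2+d_k).\tag{18}$$

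Thus $d_k$, $|\mu_k|$, and $\sqrt{h_k}$ are at most $C\varepsilon$ along the run.

Admissible runs are used in two ways.

* *Restarts.* On $\mathcal S$, recursions (31) of the Appendix show that the errors in $x_k$, $S_k$, and $H_k$ are eventually at most $C\varepsilon$. By A3 and Lemma 3, $p_k\to0$. Up to a null set, $\mathcal S$ is therefore a countable union of events $\{\tau=\infty\}$ for admissible runs.
* *Small initial covariances.* For 3), relabel the first step as $k_0$, the largest integer with $\gamma_{k_0}\ge p$. This produces a family of admissible runs, with $k_0\to\infty$ as $p\to0$.

In both situations, $p_{k_0}\lesssim\gamma_{k_0}$ and $|J_{k_0}|\lesssim1/\gamma_{k_0}$. Also, $W_k=\sum_{k_0\le j<k}(G_j-\Gamma)$ satisfies $|W_k|\le Ck^{1-\delta}$. For small $\varepsilon$, Lemmas 2 and 3 apply, and $p_k\lesssim1/k$. The Cauchy–Schwarz inequality and (8) then give, for every $l\ge k_0$,

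$$\sum_{l\le j<2l}d_j\le Cd_l+C\sum_{l\le j<2l}|\theta_{j+1}-\theta_j|\le C+C\sqrt{lp_l}\lesssim1.\tag{19}$$

**Step 2: The covariance.** Let $\bar\theta_k=k^{-1}\sum_{k_0\le j<k}|\theta_j|$. The claim is that, for some $b_k\ge0$,

$$|\kappa P_k-\gamma_k\Gamma^{-1}|\le C\gamma_k\bar\theta_k+b_k,\qquad p_k\le C\gamma_k+b_k,\qquad\sum b_k\lesssim1,\tag{20}$$

and that $p_k\lesssim\gamma_k$ except when $n=1$.

For $n=1$, both $p_k$ and $\gamma_k$ are summable, so (20) is immediate. In the other cases, matrices $J_{k_0}\preceq J_k'\preceq J_k$ will be constructed with

$$|(\gamma_k/\kappa)J_k'-\Gamma|\le C\bar\theta_k+\eta_k.\tag{21}$$

In the regular case, take $J_k'=J_k$. By (13) and (18),

$$\mathbb E_j\rho_j\,H_jH_j^T=mG_j+O(|\theta_j|+d_j+\sqrt{h_j}),$$

and $\sum_{j<k}(d_j+\sqrt{h_j})\lesssim\sqrt k$. Lemma 1 with $q=5/4$ bounds the centered sum by $\Lambda k^{9/10}$. Since $\kappa/\gamma_k=mk$, (21) holds with

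$$\eta_k\lesssim k_0/k+k^{-\delta}+k^{-1/10}.$$

For $n=2$, put $\rho_j'=\min(\rho_j,j)$ and $J_k'=J_{k_0}+\sum_{j<k}\rho_j'H_jH_j^T$. Let $t^2=\max(192h_j,1/(\beta j))$, so that $c/j\le t^2\lesssim1/j$. The disk $|e|\le t$ contributes at most $Cjt^2\lesssim1$ to $\mathbb E_j\rho_j'$. Outside the disk, $\rho_j'=(\beta|e|^2)^{-1}+O(h_j|e|^{-4})$. Integration gives

$$\mathbb E_j\rho_j'=\frac{2\pi f(\mu_j)}\beta\log\frac1t+O(\Lambda)=\kappa\big(1+O(|\mu_j|)\big)\log j+O(\Lambda).$$

Moreover, $\rho_j\le C|e_j|^{-2}$ implies $\mathbb E_j\rho_j'^2\le Cj$. Apply Lemma 1 with $q=2$ and $l_j=j(\log j)^{2/3}$, and use $\sum_{j<k}\log(k/j)\le k$. This proves (21) with

$$\eta_k\lesssim k_0/k+(\log k)^{-1/3}.$$

In both cases, $\eta_k\lesssim1$ and $\sum\gamma_k\eta_k\lesssim1$. If $\eta_k$ is below a small constant, (21) can be inverted directly. Otherwise $k\lesssim k_0$, and $|J_k'^{-1}|\le p_{k_0}\lesssim\gamma_k\lesssim\gamma_k\eta_k$. Hence

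$$|\kappa J_k'^{-1}-\gamma_k\Gamma^{-1}|\le C\gamma_k\bar\theta_k+\Lambda\gamma_k\eta_k,\qquad p_k\le\operatorname{tr}J_k'^{-1}\lesssim\gamma_k.$$

It remains to remove the truncation for $n=2$. With $L_k=\sum_{j<k}(\rho_j-\rho_j')$,

$$|P_k-J_k'^{-1}|\lesssim\min(\gamma_k,\gamma_k^2L_k)\le\gamma_k^{3/2}\sum_{j<k}(\rho_j-\rho_j')^{1/2}.\tag{22}$$

Integrating $C/|e|$ over $|e|^2\le C/j$ gives $\mathbb E_j(\rho_j-\rho_j')^{1/2}\le Cj^{-1/2}$. Also, $\sum_{k>j}\gamma_k^{3/2}\le Cj^{-1/2}(\log j)^{-3/2}$. Since $\sum j^{-1}(\log j)^{-3/2}<\infty$, Lemma 1 shows that the sum of (22) over $k$ is $\lesssim1$. This proves (20).

**Step 3: The error recursion.** From (11) and (18),

$$P_kH_k\mathbb E_k\phi_k=\kappa P_kG_k\theta_k+O\big(p_k(|\theta_k|+\sqrt{h_k})|\theta_k|+p_kd_k\big).$$

To remove the fluctuations of $G_k$, define

$$T_k=a_k(I+\gamma_k\Gamma^{-1}W_k),\qquad X_k=T_k\theta_k.$$

Then $T_k/a_k=I+O(k^{-\delta})$. For small $\varepsilon$, the singular values of $T_k/a_k$ lie in $[1/2,2]$. Furthermore,

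$$\frac{a_{k+1}}{a_k}=1+\gamma_k+O(k^{-2}),\qquad\frac{T_{k+1}}{a_{k+1}}-\frac{T_k}{a_k}=\gamma_k(\Gamma^{-1}G_k-I)+O(k^{-1-\delta}).$$

Multiplying out gives $T_{k+1}(I-\gamma_k\Gamma^{-1}G_k)=T_k+O(a_kk^{-1-\delta})$. Together with (20) and $p_k\sqrt{h_k}\lesssim k^{-3/2}$, this yields

$$X_{k+1}=X_k+N_k+U_k,\qquad N_k=-T_{k+1}P_kH_k(\phi_k-\mathbb E_k\phi_k),\tag{23}$$

$$|U_k|\le\zeta_k|X_k|+Ca_kp_kd_k,\qquad\zeta_k=C\gamma_k(\bar\theta_k+|\theta_k|)+b_k',\qquad\sum b_k'\lesssim1.\tag{24}$$

By (7), (12), and the bounds on $p_k$, in all three cases

$$\mathbb E_k|N_k|^2\le Ca_k^2p_kh_k\ell(h_k)\lesssim a_k^2/k^2.\tag{25}$$

**Step 4: Stability.** There is $\alpha'<1$ such that $a_j/a_{k_0}\le(j/k_0)^{\alpha'}$ for $j\ge k_0$. Summing (19) over dyadic blocks gives

$$\sum a_jp_jd_j\lesssim a_{k_0}/k_0.$$

Put $M_k=\sum_{j<k}N_j$. By (25), Lemma 1 applies with $q=2$ and $l_j=(a_ja_{k_0}/k_0)^{1/2}$, so $|M_k|\lesssim l_k$.

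Fix $\varepsilon$ so small that $\sum_{j<k}\zeta_j\le\frac14\log(a_k/a_{k_0})+\Lambda$. The discrete Gronwall inequality applied to (23) gives

$$|\theta_k|\le\Lambda\big(|\theta_{k_0}|+k_0^{-1/2}\big)(a_{k_0}/a_k)^{1/4}.\tag{26}$$

This bound also holds at $k=\tau$, since it uses only the steps $j<k$. Hence $\tau<\infty$ requires $\Lambda(|\theta_{k_0}|+k_0^{-1/2})>\varepsilon$. Tightness of $\Lambda$ proves 3).

From now on, fix one restart run. On $\{\tau=\infty\}$, one has $\sum\zeta_k<\infty$. For $n=1$ this holds because $\sum\gamma_k<\infty$. Otherwise, (26) makes $|\theta_k|$ and $\bar\theta_k$ of order at most $a_k^{-1/4}$, and $\sum\gamma_ka_k^{-1/4}<\infty$. A second application of Gronwall's inequality gives, on this event,

$$\max_{j\le k}|X_j|\lesssim1+\max_{j\le k}|M_j|.\tag{27}$$

**Step 5: The limits.** Two cases are considered.

*Case 1: The regular case with $\alpha\ge1/2$.* Let $\sigma_k^2=\sum_{j=1}^{k-1}j^{2\alpha-2}$. On $\{\tau=\infty\}$, (21) gives $kP_k\to\Gamma^{-1}/m$, and Lemma 2 gives

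$$\operatorname{Cov}_kN_k=k^{2\alpha-2}\big[(\nu/m^2)\Gamma^{-1}G_k\Gamma^{-1}+o(1)\big].$$

By A3 and summation by parts,

$$\sigma_k^{-2}\sum_{j<k}\operatorname{Cov}_jN_j\to\mathbf 1_{\{\tau=\infty\}}(\nu/m^2)\Gamma^{-1}\quad\text{a.s.}$$

By (7) and (13), $\sum_{j<k}\mathbb E_j|N_j|^{5/2}\lesssim\sigma_k^2=o(\sigma_k^{5/2})$. This gives the conditional Lindeberg condition.

The martingale central limit theorem [15, Cor. 3.1] states that a square-integrable martingale array with nested $\sigma$-fields, convergent conditional variance, and the conditional Lindeberg property converges stably to the corresponding normal mixture. Apply it to each linear functional of $M_k/\sigma_k$. Conditionally on any subset of $\{\tau=\infty\}$ of positive probability,

$$M_k/\sigma_k\Rightarrow\mathcal N\big(0,(\nu/m^2)\Gamma^{-1}\big).$$

Stopping as in Lemma 1 and Doob's inequality show that $\max_{j\le k}|M_j|/\sigma_k$ is bounded in probability. For fixed $l$, (24) and (27) bound $|X_k-M_k|$ by a finite random constant plus

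$$\Lambda\Big(\sum_{j\ge l}\zeta_j\Big)\Big(1+\max_{j\le k}|M_j|\Big).$$

Let $k\to\infty$ and then $l\to\infty$. It follows that $(X_k-M_k)/\sigma_k\to0$ in probability on $\{\tau=\infty\}$. Partitioning $\mathcal S$ among countably many runs gives, conditionally on $\mathcal S$,

$$k^\alpha\theta_k/\sigma_k\Rightarrow\mathcal N\big(0,(\nu/m^2)\Gamma^{-1}\big).\tag{28}$$

Here $\sigma_k^2\sim\log k$ if $\alpha=1/2$, and $\sigma_k^2\sim k^{2\alpha-1}/(2\alpha-1)$ otherwise. With (10), this is (17).

*Case 2: $n=1$, $n=2$, or the regular case with $\alpha<1/2$.* Now $\sum a_k^2/k^2<\infty$, so $M_k$ converges. By (27) and (24), $X_k$ converges on $\{\tau=\infty\}$, and $a_k\theta_k$ has the same limit $Z$. It remains to prove that $Z\ne0$.

For an integer $K$, let $\tau_K$ be the minimum of $\tau$ and the first $k\ge k_0$ with $p_k>K\gamma_k$. For $n=1$, let $\tau_K=\tau$. By Step 2, it suffices to show that

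$$A=\{\tau_K=\infty,\ X_k\to0\}$$

is null. Constants may now depend on $K$.

Call $k$ *good* if $k<\tau_K$, $\Pr(A\mid\mathcal F_k)\ge1/2$, and $p_k\ge c_1\gamma_k$, where $c_1$ is a small constant. The last condition is omitted for $n=1$. Almost surely on $A$ there are infinitely many good $k$. Indeed, $\Pr(A\mid\mathcal F_k)\to1$ there by Lévy's zero–one law. Except when $n=1$, $\sum b_k<\infty=\sum\gamma_k$, so $\liminf b_k/\gamma_k=0$, and (20) gives the last condition infinitely often.

Fix a good $k$, and put

$$s_k=a_k\sqrt{p_k},\qquad Y_j=a_j^2(p_j-p_{j+1})\mathbf 1_{\{j<\tau_K\}},\qquad M_{k,l}=\sum_{k\le j<\min(l,\tau_K)}N_j.$$

On $A$, $\sum_{j\ge k}Y_j\ge s_k^2$, because $p_j\to0$. On every path, summation by parts gives

$$\sum_{j\ge k}Y_j\le s_k^2+\sum_{k<j<\tau_K}(a_j^2-a_{j-1}^2)p_j\le Cs_k^2.\tag{29}$$

To justify the last inequality, note that the middle sum vanishes for $n=1$. Otherwise it is at most $C\sum_{j>k}a_j^2\gamma_j^2\le Ca_k^2\gamma_k\le Cs_k^2$.

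For $j<\tau_K$, (8) and (12) give

$$\mathbb E_j|N_j|^2\ge c\,\mathbb E_jY_j,\qquad|N_j|^2\le C(Y_j+\mathbb E_jY_j).$$

The first inequality and $\Pr(A\mid\mathcal F_k)\ge1/2$ imply $\mathbb E_k|M_{k,\infty}|^2\ge cs_k^2$. By (29),

$$\mathbb E_k\Big(\sum_{j\ge k}\mathbb E_jY_j\Big)^2\le2\,\mathbb E_k\sum_{j\ge k}(\mathbb E_jY_j)\sum_{i\ge j}Y_i\le Cs_k^4.$$

The second inequality and Burkholder's inequality therefore give $\mathbb E_k\sup_l|M_{k,l}|^4\le Cs_k^4$.

Consequently, $|X_k+M_{k,\infty}|^2$ has conditional mean at least $c(|X_k|+s_k)^2$ and conditional second moment at most $C(|X_k|+s_k)^4$. By the Paley–Zygmund and Markov inequalities, there are constants $c_2,C_2,c_3>0$ such that

$$D_k=\Big\{|X_k+M_{k,\infty}|\ge c_2(|X_k|+s_k),\ \ \sup_l|M_{k,l}|\le C_2s_k\Big\}$$

satisfies

$$\Pr(D_k\mid\mathcal F_k)\ge c_3\qquad\text{at every good }k.\tag{30}$$

On $A$, however, $D_k$ fails for all large $k$. To see this, note that (19) gives $\sum a_j\sqrt{p_j}\,d_j<\infty$ in the present case. Since $p_j$ decreases,

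$$\sum_{j\ge k}a_jp_jd_j=o(\sqrt{p_k})=o(s_k).$$

Also, $\sum_{j\ge k}\zeta_j\to0$. On $A\cap D_k$ with $k$ large, (23) and (24) first give $\sup_{l\ge k}|X_l|\le C(|X_k|+s_k)$. Since $X_l\to0$, they then give

$$|X_k+M_{k,\infty}|=\Big|\sum_{j\ge k}U_j\Big|=o(|X_k|+s_k),$$

which contradicts the definition of $D_k$.

Thus, up to a null set, $A$ is the union of the events $A_l=A\cap\bigcap_{k\ge l}D_k^c$. Almost surely on $A_l$, Lévy's law gives $\Pr(A_l\mid\mathcal F_k)\to1$. But (30) gives $\Pr(A_l\mid\mathcal F_k)\le1-c_3$ at infinitely many $k$. Every $A_l$ is therefore null, and (16) follows. ■

***Corollary 1:*** Under the assumptions of Theorem 2, let $V_k=\theta_k^TP_k^{-1}\theta_k$ be the Lyapunov function of [1] and [3]. For $n\le3$, $V_k\to\infty$ a.s. on $\mathcal S$. If $\Pr(\mathcal S)>0$, then conditionally on $\mathcal S$,

$$\frac{V_k}{\log k}\Rightarrow128\,\chi^2\quad(n=4),\qquad V_k\Rightarrow\frac{128n}{n-4}\,\chi^2\quad(n\ge5),$$

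where $\chi^2$ has as many degrees of freedom as there are weights.

*Proof:* For $n\le3$, use $V_k\ge|\theta_k|^2/p_k$, (16), and the upper bounds on $p_k$. For $n\ge4$, use (17) and $J_k/k\to m\Gamma$, where $m=128n\,\mathbb E|v|^{-2}$. ■

*Remark 3:* For $n=3$, the threshold in (5) is missed with conditional probability $O(k^{-3/2})$ on $\mathcal S$. The law is therefore applied at all but finitely many steps, and yet $V_k\to\infty$. So the decrease of $V_k$ derived in [1, Th. 1] does not hold for noisy targets. That derivation approximates the bound on the squared residue by $16nr_k$. Near $w^*$, this quantity is about $|v_k|^2/8$, whereas the squared residue is about $|v_k|^2$.

*Remark 4:* Several ingredients are classical. The threshold $\alpha=1/2$ for recursions with gain $\alpha/k$ is known from stochastic approximation [10], [11] and from recursive estimation with incomplete data [12]. The identity $\operatorname{div}(v/|v|^2)=(n-2)/|v|^2$ behind (10) is the one used in Stein estimation [13]. Excluding a limit by a uniform conditional chance of escape is an idea from nonconvergence proofs such as [14]. The classical $1/k$ theory does not cover $n\le2$, where $\mathbb E|v|^{-2}=\infty$ and the gain is determined by the filter's own smallest errors.

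### D. R Adaption With a Floor

***Theorem 3:*** Assume A1–A3, $Q=0$, and Law II, and suppose that $\alpha$ in (9) is positive. There is $\varepsilon>0$ for which part 3) of Theorem 2 holds, together with the following statements whenever $\Pr(\mathcal S)>0$.

1) If $\alpha<1/2$, then $k^\alpha\theta_k$ has a finite nonzero limit a.s. on $\mathcal S$.
2) If $\alpha=1/2$, then $\sqrt{k/\log k}\,\theta_k\Rightarrow\mathcal N(0,\nu\Gamma^{-1}/m^2)$ conditionally on $\mathcal S$.
3) If $\alpha>1/2$, then $\sqrt k\,\theta_k\Rightarrow\mathcal N\big(0,\nu\Gamma^{-1}/[m^2(2\alpha-1)]\big)$ conditionally on $\mathcal S$.

For all $r_0,\beta>0$, one has $1-2/n<\alpha<1$. Moreover, $\alpha\to1$ as $r_0/\beta\to\infty$, and $\alpha\to\max(0,1-2/n)$ as $r_0/\beta\to0$.

*Proof:* The limit statements were established in the regular case of the preceding proof. By (9),

$$\alpha=1-\frac2n\,\frac{\mathbb E[\beta|v|^2\rho(v)^2]}{\mathbb E\rho(v)}.$$

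This depends on the parameters only through $r_0/\beta$, and $0<\beta|v|^2\rho(v)<1$ gives the bounds. Dominated convergence gives the limit as $r_0/\beta\to\infty$.

Now fix $\beta$ and let $r_0\to0$. For $n\ge3$, monotone convergence gives (10). For $n\le2$, $m\to\infty$, while $|\kappa|=n^{-1}|\int\psi^T\nabla f|\le C\int\omega$ stays bounded. Hence $\alpha\to0$. ■

In this setting, WoLF therefore attains the rate $k^{-1/2}$ for every soft threshold exactly when $n\ge4$. A sufficiently large threshold gives that rate for every $n$.

## IV. Case Study With Gaussian Noise

Let $v_k\sim\mathcal N(0,\sigma^2I)$. The Cramér–Rao covariance for $\sqrt k\,\theta_k$ is $\sigma^2\Gamma^{-1}$. Since $\mathbb E|v|^{-2}=1/((n-2)\sigma^2)$ for $n\ge3$, Theorem 2 gives the following behavior on $\mathcal S$.

| Outputs | Order of the weight error | Limit after rescaling |
|---|---|---|
| $1$ | $1$ | random, nonzero |
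| $2$ | $1/\log k$ | random, nonzero |
| $3$ | $k^{-1/3}$ | random, nonzero |
| $4$ | $(\log k/k)^{1/2}$ | $\mathcal N(0,\frac12\sigma^2\Gamma^{-1})$ |
| $n\ge5$ | $k^{-1/2}$ | $\mathcal N(0,\frac{n-2}{n-4}\sigma^2\Gamma^{-1})$ |

The asymptotic efficiency of Law I is thus zero for up to four outputs and $(n-4)/(n-2)$ beyond that.

For Law II with one output, put $t=(r_0/\beta)^{1/2}/\sigma$, and let $\mathcal M(t)=e^{t^2/2}\int_t^\infty e^{-z^2/2}dz$. Then

$$\beta\sigma^2m=\mathcal M(t)/t,\qquad\beta\sigma^2\kappa=1-t\mathcal M(t),\qquad\alpha=\frac{t}{\mathcal M(t)}-t^2.$$

The values at $t=0.5$, $1$, and $3$ are approximately $0.32$, $0.53$, and $0.85$. A soft threshold of one noise standard deviation gives the rate $k^{-1/2}$, whereas half a standard deviation gives only about $k^{-0.32}$. As $t\to\infty$, $\nu/m^2\to\sigma^2$ and $\alpha\to1$, so the limiting covariance approaches the Cramér–Rao value.

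## V. Discussion and Conclusion

When R is computed from the current error, accidental close fits are recorded as information about the weights. Under A1–A3 and without process noise, the number of outputs determines the local effect. With one output the total gain is finite, and training stops short of the true weights. With two to four outputs it reaches them, but more slowly than $k^{-1/2}$. The usual rate first appears at five outputs.

The single-output failure also affects prediction. On $\mathcal S$, (18) gives $\mu_k=H_k^{*T}Z+O(|Z|^2)+o(1)$. By A3, for small $\varepsilon$,

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}|\mu_j|^2\ge c|Z|^2>0.$$

A law designed against true divergence thus produces apparent divergence in this setting. A sufficiently large floor on R removes the problem.

Theorems 2 and 3 are local, and they assume exact recurrent derivatives, identifiable weights, and fresh isotropic noise at each step. They do not contradict the finite-time experiments of [1]. A nonzero Q, including the Q adaption law of [1], destroys the monotonicity of $P_k$ used throughout. Whether that law compensates for the collapse of the covariance is not settled here.

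## Appendix

This appendix proves (18). By A2, there is $\lambda_1<1$ bounding the operator norm of $F_x$ for all weights near $w^*$, and $S_k^*$ is bounded. Fix $\lambda\in(\lambda_1,1)$. Put $\tilde x_k=x_k-x_k^*$ and $\tilde S_k=S_k-S_k^*$. While $|\theta_k|\le\varepsilon$, the mean value theorem gives

$$|\tilde x_k|\le\lambda_1|\tilde x_{k-1}|+C|\theta_k|,\qquad|\tilde S_k|\le\lambda_1|\tilde S_{k-1}|+C(|\tilde x_{k-1}|+|\theta_k|).\tag{31}$$

By convexity, also $|\tilde x_k|^2\le\lambda_1|\tilde x_{k-1}|^2+C|\theta_k|^2$.

Let $\xi_k=\tilde x_k-S_k^*\theta_k$. Expanding $F$ about the starred trajectory and using (2) gives

$$\xi_k=F_x^*\big[\xi_{k-1}-S_{k-1}^*(\theta_k-\theta_{k-1})\big]+O(|\tilde x_{k-1}|^2+|\theta_k|^2).\tag{32}$$

At $k=k_0$, the quantities $|\tilde x_k|$, $|\tilde x_k|^2$, $|\tilde S_k|$, and $|\xi_k|$ are at most $Cd_{k_0}$. Write $K_i=(1+i)\lambda_1^i$. Iterating the recursions yields

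$$|\tilde x_k|+|\tilde S_k|\le Cd_k+C\sum_{j=k_0}^kK_{k-j}|\theta_j|,\qquad|\tilde x_k|^2+|\xi_k|\le Cd_k+C\sum_{j=k_0}^kK_{k-j}|\theta_j|^2.$$

For $s=1,2$, substitute

$$|\theta_j|^s\le|\theta_k|^s+C\sum_{j\le i<k}|\theta_{i+1}-\theta_i|$$

and use $\sum_{i\ge l}K_i\le C\lambda^l$. The two right-hand sides are then at most $C(|\theta_k|+d_k)$ and $C(|\theta_k|^2+d_k)$, respectively. Finally, expanding $g$ gives

$$\mu_k-H_k^{*T}\theta_k=g_x^*\xi_k+O(|\tilde x_k|^2+|\theta_k|^2),\qquad|\mu_k|+|H_k-H_k^*|\le C(|\tilde x_k|+|\tilde S_k|+|\theta_k|).$$

This proves (18). ■

## References

[1] X. Wang and Y. Huang, "Convergence study in extended Kalman filter-based training of recurrent neural networks," *IEEE Trans. Neural Netw.*, vol. 22, no. 4, 2011.

[2] F. H. Schlee, C. J. Standish, and N. F. Toda, "Divergence in the Kalman filter," *AIAA J.*, vol. 5, no. 6, pp. 1114–1120, 1967.

[3] J. de J. Rubio and W. Yu, "Nonlinear system identification with recurrent neural networks and dead-zone Kalman filter algorithm," *Neurocomputing*, vol. 70, pp. 2460–2466, 2007.

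[4] N. M. Vural, S. Ergüt, and S. S. Kozat, "An efficient and effective second-order training algorithm for LSTM-based adaptive learning," arXiv:1910.09857.

[5] B. Bercu, A. Godichon, and B. Portier, "An efficient stochastic Newton algorithm for parameter estimation in logistic regressions," *SIAM J. Control Optim.*, vol. 58, no. 1, 2020.

[6] J. de Vilmarest and O. Wintenberger, "Stochastic online optimization using Kalman recursion," *J. Mach. Learn. Res.*, vol. 22, 2021; arXiv:2002.03636.

[7] R. Ilin, R. Kozma, and P. J. Werbos, "Beyond feedforward models trained by backpropagation: A practical training tool for a more efficient universal approximator," *IEEE Trans. Neural Netw.*, vol. 19, 2008; arXiv:0710.4182.

[8] G. Duran-Martin et al., "Outlier-robust Kalman filtering through generalised Bayes," in *Proc. Int. Conf. Mach. Learn.*, 2024; arXiv:2405.05646.

[9] H. Reimann and S. Reich, "Robust ensemble Kalman filtering under observation noise misspecification," arXiv:2605.26881, 2026.

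[10] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Statist.*, vol. 29, pp. 373–405, 1958.

[11] P. Major and P. Révész, "A limit theorem for the Robbins–Monro approximation," *Z. Wahrsch. Verw. Gebiete*, vol. 27, pp. 79–86, 1973.

[12] D. M. Titterington, "Recursive parameter estimation using incomplete data," *J. Roy. Statist. Soc. B*, vol. 46, pp. 257–267, 1984.

[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.
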